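# Order-Optimal Moving Horizon Estimation for Planar SLAM: The Hyperbolic Law of Worst-Case Drift in Simply Connected Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how accurately a planar robot can localize itself under bounded noise in a simply connected region that it has mapped. We assume odometry, range or bearing-only landmark measurements, known data association, two anchor landmarks, and a single survey of the region by overlapping informative horizons, linked to the current one. Neither external positioning nor persistent excitation is needed. Let $H$ be the quasihyperbolic distance from the anchors to the robot, plus a logarithmic term in their Euclidean distance. For noise level $\varepsilon\le\min\{1,1/H\}$, the smallest worst-case heading error of any estimator is of order $\varepsilon H$. A similar formula gives the position error. A coupled moving horizon estimation (MHE) scheme, solved to global optimality, attains both orders, with storage linear in the number of landmarks when their density is bounded. Its error bounds also hold in regions with holes. Finally, we show that forgetting old noise has an exponential price. On a route through a square hall with $L$ landmarks and range measurements, our scheme has heading gain $O(\log L)$. Every estimator that converges once the noise stops, whenever the anchors are revisited periodically, has gain at least of order $L$.

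## I. Introduction

In simultaneous localization and mapping (SLAM), a robot estimates its pose relative to a map that it builds from the same noisy measurements. Errors therefore accumulate as it moves away from its reference points. A robust theory should say how large they must become under bounded noise, and which estimators keep them that small.

MHE is a natural candidate, since it is robustly globally exponentially stable (RGES) under a general detectability condition [2]. Trisovic, Didier, Muntwiler and Zeilinger [1] brought this theory to SLAM with intermittently visible landmarks. For a decoupled scheme related to [3], they prove that the ego-state estimate is RGES and that each landmark error is bounded in terms of its number of informative horizons. Their main assumption is that the ego-state is detectable without the landmarks being mapped, for instance through external positioning. The situation in which the robot must rely on its own map is thus excluded. They name coupled estimation, sharper detectability conditions and active SLAM as open directions.

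Other work approaches the question from different sides. Set-membership methods compute guaranteed enclosures from the data [4], [5]. For linear relative measurements with random noise, effective resistance gives sharp scaling laws [6]. For bounded noise, Javanmard and Montanari [7] give nearly matching bounds on the average error of a semidefinite localization algorithm on random geometric graphs in a cube. To our knowledge, no earlier result identifies the optimal worst-case error of nonlinear SLAM as a function of the shape of the environment.

This paper does so for simply connected planar regions. Its contributions are as follows.

1. We give a coupled MHE scheme whose errors are bounded by two explicit geometric integrals in any surveyed region (Theorem 1).
2. In simply connected regions, and for noise small enough that the heading is not lost, no estimator and no route can improve these bounds by more than a constant factor (Theorem 2).
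3. For any topology, the scheme is optimal up to a constant factor in the noise level, provided that the noise is small, tracking is never lost and every sighting is informative (Proposition 1).
4. For range measurements, requiring convergence once the noise stops, a consequence of RGES, can raise the heading gain from $O(\log L)$ to order $L$ (Theorem 3 and Corollary 1).

The link to geometry is that two explanations of the same data differ by a deformation of small strain. John [8] discovered that such a deformation is nearly rigid on every disc, and we use the version of this fact in [9]. Chaining local estimates along quasihyperbolic paths goes back to Jones [10], and spiral maps are classical extremal examples for rotation [8], [11]. The lower bounds use the two-point argument of worst-case estimation [12]. Storing relative landmark geometry [13] and using maximum-norm costs [14] are also established ideas in SLAM.

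Section II collects the geometric tools and Section III formulates the problem. Section IV analyzes the MHE scheme, Section V proves the lower bounds, and Section VI discusses specific environments.

*Notation:* We identify the plane with $\mathbb C$. The segment from $z$ to $z'$ is $[z,z']$, and $B(x,r)$ is an open disc. Heading differences are measured modulo $2\pi$. The positive constants $c,C$ may change from line to line. They depend only on the local parameters $\rho,\mu,M,n$ of Section III, and never on time, the region or the number of landmarks. We write $A\asymp B$ if $cB\le A\le CB$.

## II. Preliminaries

A rigid motion is a map $F(z)=F'z+F(0)$ with $|F'|=1$. For each point $z$,
$$d_z(F,G)=|F(z)-G(z)|+|F'-G'|$$
is a metric on rigid motions, and
$$d_{z'}(F,G)\le(1+|z-z'|)\,d_z(F,G).\tag{1}$$
Two separated points control a rigid motion: if $|z_1-z_2|\ge\mu$, then
$$d_{z_1}(F,G)\le(1+2/\mu)\max_{j=1,2}|F(z_j)-G(z_j)|.\tag{2}$$

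Let $\Omega$ be a bounded domain and let $\delta(z)$ be the distance from $z$ to $\partial\Omega$. The *quasihyperbolic distance* is
$$q_\Omega(a,b)=\inf_\gamma\int_\gamma\frac{|dz|}{\delta(z)},$$
where $\gamma$ ranges over the rectifiable curves from $a$ to $b$ in $\Omega$. It measures length in units of the local width of the region.

**Definition 1.** With $\Delta=|a-b|$, the *heading drift* and the *position drift* from $a$ to $b$ are
$$H(a,b)=\log(2+\Delta)+q_\Omega(a,b),$$
$$P(a,b)=(1+\Delta)\log(2+\Delta)+\inf_\gamma\int_\gamma\frac{|z-b|}{\delta(z)}\,|dz|.$$

We use the following classical results.

*Geometric rigidity* [9, Theorem 3.1]. For every disc $B$ and every $f\in W^{1,2}(B;\mathbb R^2)$, there is a rotation $Q$ such that
$$\|Df-Q\|_{L^2(B)}\le C\,\|\operatorname{dist}(Df,SO(2))\|_{L^2(B)}.\tag{3}$$
The constant is absolute.

*Conformal maps* [15, Chapters 1 and 4]. Let $\Omega$ be simply connected, let $a\ne b$, and let $S=\{|\operatorname{Im}\zeta|<\pi/2\}$. There is a conformal bijection $\varphi:S\to\Omega$ with $\varphi(0)=a$ and $\varphi(T)=b$ for some $T>0$. The curve $\varphi([0,T])$ is the hyperbolic geodesic from $a$ to $b$. Koebe's theorem and the Schwarz–Pick lemma give
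$$|\varphi'(\tau)|\le2\delta(\varphi(\tau))\quad(\tau\in\mathbb R),\qquad |(\varphi^{-1})'(z)|\le2/\delta(z)\quad(z\in\Omega).\tag{4}$$
In particular, $q_\Omega(a,b)/2\le T\le2q_\Omega(a,b)$. By the Gehring–Hayman theorem, the Euclidean length of $\varphi([0,T])$ is at most an absolute constant times the length of any curve from $a$ to $b$ in $\Omega$.

## III. Problem Formulation

We consider the planar robot of [1], with position $p_k$, heading $\theta_k$, real inputs $u_{1,k},u_{2,k}$ and static landmarks $m_1,\dots,m_L$:
$$\begin{aligned}
p_{k+1}&=p_k+u_{1,k}e^{i\theta_k}+v_k,\\
\theta_{k+1}&=\theta_k+u_{2,k}+v_{\theta,k},\\
y_k^l&=e^{-i\theta_k}(m_l-p_k)/\alpha_k^l+\xi_k^l\qquad\text{if $l$ is visible at time $k$.}
\end{aligned}\tag{5}$$
Here $\alpha_k^l=1$ in the *range model* and $\alpha_k^l=|m_l-p_k|$ in the *bearing-only model*. We identify the pose with the rigid motion $X_k(z)=p_k+e^{i\theta_k}z$.

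There is no measurement of the ego-state. The world frame is fixed by two *anchors* $m_1,m_2$ with known positions, which may be visible only briefly. We write $a=m_1$.

The *data* consist of the inputs, the labels of the visible landmarks and the measurements. As in [1], visibility is an external signal, so nothing is inferred from a landmark not being seen. A *run* is a solution of (5), including its map. Its *noise level* is the supremum of the moduli of its noise terms $v_k,v_{\theta,k},\xi_k^l$. We call $[p_k,p_{k+1}]$ a *step*, and $[p_k,m_l]$ a *sight line* if $l$ is visible at time $k$.

Fix $\rho\ge1$, $\mu>0$, a horizon length $M\ge0$ and an integer $n\ge1$.

**Assumption 1.** The true run has noise level at most $\varepsilon\le1$. Its steps and sight lines have length at most $\rho$, and $\mu\le|m_1-m_2|\le\rho$. In the bearing-only model, its sight lines have length at least $1/\rho$.

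The estimator does not know $\varepsilon$. Candidate runs get some slack: their sight lines are *admissible* if they have length at most $2\rho$ and, in the bearing-only model, at least $1/(2\rho)$.

For $t\ge M$, *horizon* $t$ consists of the times $t-M,\dots,t$. Let $(\bar p_j,\bar\theta_j)$ be the noise-free trajectory on this horizon that has the recorded inputs and ends at $(0,0)$. The next definition is a checkable counterpart of the informative horizons of [1].

**Definition 2.** Horizon $t$ *locates* landmark $l$ at $z_t^l$ in the following cases.

- In the range model, $l$ is visible at a time $j$ of the horizon. Then $z_t^l=\bar p_j+e^{i\bar\theta_j}y_j^l$.
- In the bearing-only model, $l$ is visible at two times $j,j'$ of the horizon, and the vectors $e_j=e^{i\bar\theta_j}y_j^l$ satisfy $|\operatorname{Im}(\overline{e_j}\,e_{j'})|\ge\mu$. Then $z_t^l$ is the intersection of the lines $\bar p_j+\mathbb Re_j$ and $\bar p_{j'}+\mathbb Re_{j'}$.

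Any fixed rule may select $j$ and $j'$. The set of located landmarks is $V_t$.

The landmarks of $V_t$ lie within $(M+1)\rho$ of $p_t$. Two horizons $s,t$ are *linked* if $V_s\cap V_t$ contains two landmarks at distance at least $\mu$. They are *connected* if they are joined by a chain of at least one and at most $n$ links.

**Definition 3.** Let $b=p_k$. A bounded domain $\Omega$ with $a,b\in\Omega$ and $\delta(a),\delta(b)\ge1$ is *surveyed at time $k$* if each $z\in\Omega$ can be assigned a horizon $t(z)\le k$, with $|p_{t(z)}-z|\le\rho$, such that:

1. $t(z)$ and $t(z')$ are connected whenever $[z,z']\subset\Omega$ has length at most $1$;
2. $t(a)$ locates both anchors, and $t(b)$ is connected to horizon $k$.

Each place needs to be seen only once, in any order, and visibility at all other times is arbitrary. The estimator is not told $\Omega$.

**Definition 4.** A bounded domain $\Omega$ *contains* a part of a run if $[m_1,m_2]$ and all positions, steps and sight lines of that part lie in $\{z\in\Omega:\delta(z)\ge1\}$.

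Surveyed domains will give upper bounds, and containing domains will give lower bounds.

## IV. Coupled MHE for SLAM

The arrival cost of our scheme records the shapes of small groups of landmarks. Call a set $A$ of two or three landmarks *stored* at time $k$ if $A\subset V_t$ for some $t\le k$, and let $t_A$ be the latest such $t$. Define
$$\Gamma_k(\hat m)=\max_{A\text{ stored}}\ \min_{X\text{ rigid}}\ \max_{l\in A}\big|X(z_{t_A}^l)-\hat m_l\big|,\tag{6}$$
with $\Gamma_k=0$ if nothing is stored. At time $k\ge M$, we optimize jointly over the map $\hat m$ and over the poses and noise on horizon $k$:
$$\begin{aligned}
\min\quad&\max\{\text{noise level on horizon }k,\ \Gamma_k(\hat m)\}\\
\text{s.t.}\quad&\text{(5) holds on horizon $k$ with the recorded data,}\\
&\text{the sight lines are admissible},\quad\hat m_1=m_1,\quad\hat m_2=m_2.
\end{aligned}\tag{7}$$
The minimum exists, because the sublevel sets are compact up to translations of the parts that are not tied to the anchors.

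**Algorithm 1: Coupled SLAM MHE.** For $k=M,M+1,\dots$:

1. Compute $V_k$ and the points $z_k^l$ from the current horizon.
2. For every two- or three-element set $A\subset V_k$, store $(z_k^l)_{l\in A}$, replacing any older entry for $A$.
3. Return a minimizer $(\hat p_k,\hat\theta_k,\hat m)$ of (7). Ties may be broken arbitrarily.

If each landmark is ever located together with at most $N$ others, at most $LN^2$ sets are stored, independently of time. Bounded landmark density makes $N$ bounded.

**Theorem 1.** Let Assumption 1 hold, let $\Omega$ be surveyed at time $k$, and let $b=p_k$. Every feasible point of (7) with cost $\lambda$ satisfies
$$|\hat\theta_k-\theta_k|\le C(\varepsilon+\lambda)H(a,b),\qquad|\hat p_k-p_k|\le C(\varepsilon+\lambda)P(a,b).\tag{8}$$
It also satisfies $|\hat m_l-m_l|\le C(\varepsilon+\lambda)P(a,z)$ whenever $z\in\Omega$, $\delta(z)\ge1$ and $l\in V_{t(z)}$. For the output of Algorithm 1, $\lambda\le C\varepsilon$.

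The proof uses three lemmas. The first two turn the estimate into a slowly varying field of rigid motions. The third bounds the total variation of such a field between two points.

**Lemma 1.** Let the data come from a run satisfying Assumption 1. Every solution of (5) on horizon $t$ with these data, noise level at most $\lambda$ and admissible sight lines satisfies
$$|X_t(z_t^l)-m_l|\le C\lambda\qquad(l\in V_t),$$
where $X_t$ and $m_l$ refer to that solution.

*Proof:* Assumption 1 gives $|u_{1,j}|\le\rho+1$ and, in the bearing-only model, $|y_j^l|\le2$. After a rigid change of coordinates, $X_t=\mathrm{id}$. Integrating backwards gives $|\theta_j-\bar\theta_j|\le M\lambda$ and $|p_j-\bar p_j|\le C\lambda$.

In the range model,
$$z_t^l-m_l=(\bar p_j-p_j)+(e^{i\bar\theta_j}-e^{i\theta_j})(y_j^l-\xi_j^l)+e^{i\bar\theta_j}\xi_j^l,$$
and $|y_j^l-\xi_j^l|\le2\rho$. This proves the claim.

In the bearing-only model, $e_j$ is within $(M+1)\lambda$ of the unit vector along $m_l-p_j$. Hence $|\operatorname{Im}(\overline{e_j}(m_l-\bar p_j))|\le C\lambda$. We may replace $\bar p_j$ by $z_t^l$ in this inequality, and the same holds for $j'$. The resulting $2\times2$ real system for $m_l-z_t^l$ has rows of norm at most $2$ and determinant of modulus at least $\mu$. Cramer's rule completes the proof. ∎

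**Lemma 2.** Let Assumption 1 hold. Consider a feasible point of (7) with cost $\lambda$, and put $\sigma=\varepsilon+\lambda$. For each horizon $t\le k$ that locates two landmarks at distance at least $\mu$, there is a rigid motion $F_t$ with
$$|F_t(m_l)-\hat m_l|\le C\sigma\qquad(l\in V_t).\tag{9}$$
We may take $F_k=\hat X_k\circ X_k^{-1}$. If $s$ and $t$ are connected, then $d_{p_t}(F_s,F_t)\le C\sigma$.

*Proof:* For $t=k$, apply Lemma 1 to the true run and to the feasible point.

For a stored set $A$, let $X$ attain the inner minimum in (6), and put $F_A=X\circ X_{t_A}^{-1}$. Lemma 1 for the true run gives
$$|F_A(m_l)-\hat m_l|\le|m_l-X_{t_A}(z_{t_A}^l)|+|X(z_{t_A}^l)-\hat m_l|\le C\sigma\qquad(l\in A).$$
For $t<k$, choose $l_1,l_2\in V_t$ at distance at least $\mu$ and set $F_t=F_{\{l_1,l_2\}}$. For any other $l\in V_t$, the set $A=\{l_1,l_2,l\}$ is also stored. The motions $F_A$ and $F_t$ agree within $C\sigma$ at $m_{l_1}$ and $m_{l_2}$. By (2) and (1), they agree within $C\sigma$ at $m_l$. This proves (9).

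For linked horizons, (9), (2) and (1) give $d_{p_t}(F_s,F_t)\le C\sigma$. Linked horizons end within distance $C$ of each other, so this estimate extends to chains of at most $n$ links. ∎

**Lemma 3.** Let $\Omega$ be a bounded domain and let $a,b\in\Omega$ satisfy $\delta(a),\delta(b)\ge1$. Let $(F_z)_{z\in\Omega}$ be rigid motions with $d_z(F_z,F_{z'})\le\sigma$ whenever $[z,z']\subset\Omega$ has length at most $1$. Then
$$|F_a'-F_b'|\le C\sigma H(a,b),\qquad d_b(F_a,F_b)\le C\sigma P(a,b).$$

*Proof:* *Step 1: smoothing.* Fix a smooth function $\chi$ supported in $B(0,1)$ whose translates by $\mathbb Z^2$ form a partition of unity. On $\{\delta>1\}$, define
$$f(z)=\sum_{y\in\mathbb Z^2}\chi(z-y)F_y(z).$$
Every contributing $y$ satisfies $d_z(F_z,F_y)\le\sigma$, and $\sum_y\nabla\chi(z-y)=0$. Therefore
$$|f(z)-F_z(z)|+|Df(z)-F_z'|\le C\sigma,\tag{10}$$
where $F_z'$ is read as a rotation matrix.

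*Step 2: one rigid motion per disc.* Call $B=B(x,r)$ *interior* if $x\in\Omega$ and $r\le\delta(x)/2$. If $r\le1$, set $G_B=F_x$. If $r>1$, then $\delta>1$ on $B$. By (10), (3) and Poincaré's inequality, there is a rigid motion $G_B$ with
$$\frac1{|B|}\int_B\Big(|Df-G_B'|+\frac{|f-G_B|}{r}\Big)\le C\sigma.\tag{11}$$

Let $\tilde B=B(\tilde x,\tilde r)\subset B$ be interior discs with $\tilde r\ge r/4$. We claim that
$$|G_B'-G_{\tilde B}'|\le C\sigma,\qquad d_b(G_B,G_{\tilde B})\le C\sigma(1+r+|x-b|).\tag{12}$$
If $r\le1$, this follows from the hypothesis and (1). If $r>1$, then (11) also holds for $\tilde B$: by construction if $\tilde r>1$, and by (10) and the hypothesis if $1/4<\tilde r\le1$. Now average both estimates over $\tilde B$. The average of an affine map over a disc is its value at the center, so
$$|G_B'-G_{\tilde B}'|\le C\sigma,\qquad|G_B(\tilde x)-G_{\tilde B}(\tilde x)|\le C\sigma r.$$
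This gives (12).

*Step 3: chaining.* Put $R(z)=\frac14\min\{\delta(z),1+|z-b|\}$. This function is $\frac14$-Lipschitz, with $R(b)=\frac14$ and $\frac14\le R(a)\le\frac14(1+\Delta)$.

First pass from $B(a,\frac14)$ to $B(a,R(a))$, at most doubling the radius each time. There are at most $C\log(2+\Delta)$ such moves. By (12), each changes the rotation by at most $C\sigma$ and has $d_b$-size at most $C\sigma(1+\Delta)$.

Next take a curve $\gamma$ from $a$ to $b$. After its first point in the closed disc of radius $\delta(b)/2$ about $b$, replace it by the straight segment to $b$. Call the result $\tilde\gamma$. Choose $z_0=a,z_1,\dots,z_J=b$ on $\tilde\gamma$ so that the arc from $z_j$ to $z_{j+1}$ has length $R(z_j)/2$, except that the last arc may be shorter.

The discs $B(z_j,R(z_j))$ and $B(z_{j+1},R(z_{j+1}))$ lie in the interior disc $B(z_j,2R(z_j))$, and each has at least a quarter of its radius. By (12), passing from one to the other changes the rotation by at most $C\sigma$ and has $d_b$-size at most $C\sigma(1+|z_j-b|)$. Along each arc, $R$ and $1+|z-b|$ vary by bounded factors. The last arc starts within distance $1/7$ of $b$. The totals along $\tilde\gamma$ are therefore at most
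$$C\sigma\Big(1+\int_{\tilde\gamma}\frac{|dz|}{R}\Big)\qquad\text{and}\qquad C\sigma\Big(1+\int_{\tilde\gamma}\frac{1+|z-b|}{R}\,|dz|\Big).$$

On the retained part of $\gamma$ we have $\delta(z)\le3|z-b|$ and $|z-b|\ge1/2$. The two integrands are thus at most $12/\delta$ and $36|z-b|/\delta$. The final segment has length at most $\Delta$, and on it $\delta(z)\ge(1+|z-b|)/3$. It contributes at most $12\log(1+\Delta)$ and $12\Delta$.

The chain starts at $F_a$ and ends at $F_b$. Taking the infimum over $\gamma$ in each estimate proves the lemma. ∎

*Proof of Theorem 1:* Put $\sigma=\varepsilon+\lambda$ and $F_z=F_{t(z)}$. By Definition 3, Lemma 2 and (1), this field satisfies the hypothesis of Lemma 3 with $C\sigma$ in place of $\sigma$.

Horizon $t(a)$ locates both anchors, and their estimates are exact. Hence (9) and (2) give $d_a(F_a,\mathrm{id})\le C\sigma$. Lemma 3 and (1) then yield, for every $z\in\Omega$ with $\delta(z)\ge1$,
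$$|F_z'-1|\le C\sigma H(a,z),\qquad d_z(F_z,\mathrm{id})\le C\sigma P(a,z).$$
Together with (9), this proves the landmark bound.

Since $t(b)$ is connected to $k$, we have $d_b(F_b,F_k)\le C\sigma$. Moreover, $F_k'=e^{i(\hat\theta_k-\theta_k)}$ and $F_k(b)=\hat p_k$. This proves (8). Finally, by Lemma 1, the true run is feasible for (7) with cost at most $C\varepsilon$. ∎

**Remark 1.** Problem (7) is nonconvex, and we do not claim that it can be solved globally in polynomial time. However, (8) applies to the output of any local solver through the cost that it achieves.

**Remark 2.** The proof uses the true noise only on horizon $k$ and on the horizons $t_A$. If every stored set is located again at least every $T_0$ steps, then $\varepsilon$ in Theorem 1 can be replaced by the noise level of the last $T_0+M$ steps. Under this form of persistent excitation, old noise is forgotten in finite time.

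## V. Fundamental Limits

### A. Optimality of the Error Bounds

Let $\mathcal R$ be the set of all runs up to time $k$ that have the recorded data, the given anchors, admissible sight lines and noise level at most $2\varepsilon$. No estimator can distinguish the members of $\mathcal R$. The smallest worst-case errors are
$$E_\theta=\inf_{\hat\theta}\sup_{\mathcal R}|\hat\theta-\tilde\theta_k|,\qquad E_p=\inf_{\hat p}\sup_{\mathcal R}|\hat p-\tilde p_k|,$$
where $(\tilde p_k,\tilde\theta_k)$ is the final pose of a member of $\mathcal R$. These infima allow unlimited memory and computation.

**Theorem 2.** Let Assumption 1 hold, and let a simply connected domain $\Omega$ contain the run up to time $k$. Write $b=p_k$, $H=H(a,b)$ and $P=P(a,b)$. Then
$$E_\theta\ge c\min\{\varepsilon,1/H\}\,H,\qquad E_p\ge c\min\{\varepsilon,1/H\}\,P.\tag{13}$$
If $\Omega$ is also surveyed at time $k$ and $\varepsilon H\le1$, then
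$$E_\theta\asymp\varepsilon H,\qquad E_p\asymp\varepsilon P,\tag{14}$$
and the worst-case errors of Algorithm 1 over $\mathcal R$ are of these orders.

The following lemma produces members of $\mathcal R$.

**Lemma 4.** Let Assumption 1 hold and let $\eta\le1/(2\rho)$. Suppose that rigid motions $F_0,\dots,F_k$ and a map $\tilde m$ satisfy
$$d_{p_t}(F_t,F_{t+1})\le\eta,\qquad|F_t(m_l)-\tilde m_l|\le\eta\quad\text{whenever $l$ is visible at time $t$.}$$
Then the poses $F_t\circ X_t$ and the map $\tilde m$ form a run with the same data, admissible sight lines and noise level at most $\varepsilon+C\eta$.

*Proof:* The new process noise is
$$\tilde v_t=F_t'v_t+F_{t+1}(p_{t+1})-F_t(p_{t+1}),\qquad\tilde v_{\theta,t}=v_{\theta,t}+\arg(F_{t+1}'/F_t').$$
In the robot frame, each visible landmark moves by at most $\eta$. Its sight line therefore stays admissible, and in the bearing-only model its unit direction changes by at most $2\rho\eta$. ∎

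An *$\eta$-deformation* of $\Omega$ is a pair $f:\Omega\to\mathbb C$, $\omega:\Omega\to\mathbb R$ with $f(a)=a$ and $\omega(a)=0$ such that
$$|\omega(z')-\omega(z)|\le\eta,\qquad|f(z')-f(z)-e^{i\omega(z)}(z'-z)|\le\eta|z'-z|\tag{15}$$
for every segment $[z,z']\subset\{\delta\ge1\}$ of length at most $\rho$. If $|Df-e^{i\omega}|\le\eta$ and $|\nabla\omega|\le\eta$ on $\{\delta\ge1\}$, then (15) holds with $(1+\rho)\eta$ in place of $\eta$.

Suppose that $\Omega$ contains the run. Given an $\eta$-deformation, set
$$F_t(z)=f(p_t)+e^{i\omega(p_t)}(z-p_t).$$
Put $\tilde m_l=f(m_l)$ for every observed landmark other than the anchors, and leave the remaining landmarks fixed. Applying (15) to the steps, the sight lines and $[m_1,m_2]$ verifies the hypotheses of Lemma 4 with $C\eta$. Thus, for $\eta\le c\varepsilon$, we obtain a member of $\mathcal R$ that ends at position $f(b)$ with heading $\theta_k+\omega(b)$.

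Holomorphic functions provide such deformations. Suppose that $g$ is holomorphic on $\Omega$, with $g(a)=0$, $|\operatorname{Im}g|\le C$, and $|g'|\le C$ on $\{\delta\ge1\}$. If $\eta\le1$ and $e^{i\eta g}$ has a primitive on $\Omega$, then
$$f(z)=a+\int_a^ze^{i\eta g(z')}\,dz',\qquad\omega=\eta\operatorname{Re}g\tag{16}$$
is a $C\eta$-deformation. Indeed, $|f'-e^{i\omega}|=|e^{-\eta\operatorname{Im}g}-1|\le C\eta$ and $|\nabla\omega|=\eta|g'|$.

*Proof of Theorem 2:* Let $\eta=c_0\min\{\varepsilon,1/H\}$, with $c_0$ sufficiently small. Any estimate is wrong by at least half the difference between two members of $\mathcal R$. It therefore suffices to change the final heading by $c\eta H$ and, possibly with another member, the final position by $c\eta P$. All heading changes below are at most $2c_0$, so no angle wraps around.

*Step 1: the logarithmic terms.* Take $F_k(z)=b+\eta+e^{i\eta}(z-b)$ and $F_t=\mathrm{id}$ for $t<k$, and keep the map. By Lemma 4, this gives a member of $\mathcal R$ whose final heading and position both differ from the true ones by $\eta$.

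Next consider the spiral
$$\omega(z)=\tfrac\eta2\log(1+|z-a|^2),\qquad f(z)=a+(z-a)e^{i\omega(z)}.$$
It satisfies $|\nabla\omega|\le\eta$ and $|Df-e^{i\omega}|\le|z-a||\nabla\omega|\le\eta$. It changes the heading by $\omega(b)$ and the position by at least $\Delta\,\omega(b)/2$.

One of these two constructions changes the heading by at least $c\eta\log(2+\Delta)$, and one changes the position by at least $c\eta(1+\Delta)\log(2+\Delta)$. This completes the proof of (13) if $a=b$, so assume $a\ne b$.

*Step 2: heading.* Let $\varphi$ and $T$ be as in Section II. Suppose that $h$ is holomorphic on $S$ and real on $\mathbb R$, with $h(0)=0$ and $|h'|\le4$. Then $g=h\circ\varphi^{-1}$ satisfies $|\operatorname{Im}g|\le2\pi$ and, by (4), $|g'|\le8/\delta$. Since $\Omega$ is simply connected, (16) applies.

The choice $h(\zeta)=\zeta$ gives
$$\omega(b)=\eta T\ge\eta\,q_\Omega(a,b)/2.$$
Together with Step 1, this proves the heading bound. Note also that $\eta T\le2\eta H\le2c_0$.

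*Step 3: position.* Put
$$\psi(\tau)=b-\varphi(\tau),\qquad I=\int_0^T|\psi|\,d\tau,\qquad\ell=\int_0^T|\varphi'|\,d\tau.$$
By (4), the infimum in the definition of $P$ is at most $2I$. We must therefore move $b$ by $c\eta I$.

Suppose first that $I\le4\ell$. Let $D(z)$ be the infimum of the lengths of curves from $a$ to $z$ in $\Omega$. Then $f(z)=z+\eta D(z)$, $\omega=0$ is an $\eta$-deformation. By the Gehring–Hayman theorem, it moves $b$ by $\eta D(b)\ge c\eta\ell\ge c\eta I$.

Suppose now that $I>4\ell$. Extend $\psi|_{[0,T]}$ by zero to a function $\Psi$ on $\mathbb R$. Its total variation is $\Delta+\ell\le2\ell$. Let $K$ be the standard Gaussian density. Since $\int|\tau|K(\tau)\,d\tau\le1$, we have $\|K*\Psi-\Psi\|_1\le2\ell$, and so $\|K*\Psi\|_1\ge I/2$.

The real or the imaginary part of $K*\Psi$ thus has $L^1$ norm at least $I/4$. Let $s(\tau)$ be the sign of that part, and define
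$$h'(\zeta)=\int_{\mathbb R}K(\zeta-\tau)s(\tau)\,d\tau,\qquad h(0)=0.$$
This function is entire and real on $\mathbb R$. It satisfies $|h'|\le1$ on $\mathbb R$ and $|h'|\le e^{\pi^2/8}<4$ on $S$, so the construction of Step 2 applies. Since $K$ is even,
$$\Big|\int_0^Th'\psi\,d\tau\Big|=\Big|\int_{\mathbb R}s\,(K*\Psi)\,d\tau\Big|\ge I/4.$$
Integration by parts, using $h(0)=0$ and $\psi(T)=0$, gives
$$f(b)-b=\int_0^T(e^{i\eta h}-1)\varphi'\,d\tau=i\eta\int_0^Th'e^{i\eta h}\psi\,d\tau.$$
On $[0,T]$ we have $|e^{i\eta h}-1|\le\eta T\le1/8$. Hence $|f(b)-b|\ge\eta I/8$, which completes the proof of (13).

*Step 4: attainment.* By Lemma 1, every member of $\mathcal R$ gives a feasible point of (7) with cost at most $C\varepsilon$. By Theorem 1, its final pose and the output of Algorithm 1 both lie within $C\varepsilon H$ in heading, and $C\varepsilon P$ in position, of the true pose. The triangle inequality proves the remaining claims. ∎

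**Remark 3.** The lower bound holds for every route and every visibility pattern inside $\Omega$. This includes routes chosen by feedback, since runs with the same data receive the same inputs. Once a simply connected region has been surveyed, no active exploration within it can improve the order of the worst-case error.

If the region has large holes, Theorem 1 still applies, but we do not claim that $H$ and $P$ are sharp. The scheme itself remains optimal in the following sense.

**Proposition 1.** Let Assumption 1 hold with $\varepsilon\le c$, and let $k>M$. Suppose that horizons $t$ and $t+1$ are connected for all $M\le t<k$. Suppose also that every sighting up to time $k$ belongs to a horizon $t\le k$ that locates the landmark seen, which is automatic in the range model.

Then the output of Algorithm 1 is the final pose and map of a run with the recorded data and noise level at most $C\varepsilon$. Consequently, every estimator incurs at least half the error of Algorithm 1 on either this run or the true one.

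*Proof:* Take the motions $F_t$ of Lemma 2, and set $F_t=F_M$ for $t<M$. Then $d_{p_t}(F_t,F_{t+1})\le C\varepsilon$. If $l$ is visible at time $j$, choose a horizon $t$ that contains $j$ and locates $l$. Since $|t-j|\le M$, (9) and (1) give $|F_j(m_l)-\hat m_l|\le C\varepsilon$. Apply Lemma 4 with $\tilde m=\hat m$. ∎

### B. The Price of Forgetting

Algorithm 1 retains old information, and hence old noise, about places that are not revisited. We now show that this is necessary. This subsection uses the range model.

A *patrol* is an infinite run, with steps and sight lines of length at most $2\rho$, whose poses and visibility are eventually periodic and which sees both anchors in every period. On a patrol, the ego-state is detectable from odometry and the anchors alone.

Call an estimator *convergent* if its heading error tends to zero on every patrol whose noise level is at most $1$ and whose noise vanishes from some time on. Any estimator whose ego-state estimate is RGES on patrols is convergent. No restriction is placed on its memory.

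**Theorem 3.** Consider a noise-free patrol satisfying Assumption 1. Let a simply connected domain $\Omega_0$ contain its periodic part, and let $b$ be a position visited in that part. For every sufficiently small $\varepsilon>0$, there are data that the same trajectory and map explain with noise level at most $\varepsilon$, and on which every convergent estimator satisfies
$$\limsup_{k\to\infty}|\hat\theta_k-\theta_k|\ge\varepsilon\big(c\,q_{\Omega_0}(a,b)-1\big).$$

*Proof:* Assume $a\ne b$, and let the periodic part start at time $k_0$. Take the deformation (16) of $\Omega_0$ with $g=\varphi^{-1}$, so that $\omega(b)\ge\eta\,q_{\Omega_0}(a,b)/2$.

For $t\ge k_0$, define
$$Q_t=\frac{f(p_{t+1})-f(p_t)}{p_{t+1}-p_t},$$
with $Q_t=e^{i\omega(p_t)}$ if the step is zero. By (15), $|Q_t-e^{i\omega(p_t)}|\le C\eta$. For small $\eta$, we can thus choose periodic arguments $\beta_t$ of $Q_t$ with $|\beta_t-\omega(p_t)|\le C\eta$. The poses $(f(p_t),\theta_t+\beta_t)$ form an exact, noise-free trajectory of (5) for the inputs
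$$\tilde u_{1,t}=|Q_t|\,u_{1,t},\qquad\tilde u_{2,t}=u_{2,t}+\beta_{t+1}-\beta_t.$$
Move each non-anchor landmark seen in the periodic part to $f(m_l)$, and leave the others fixed.

Keep the original data before time $k_0$. From $k_0$ on, record the inputs $\tilde u_t$ and the exact measurements of the deformed poses and map. These data have two explanations.

The first consists of the original trajectory and map. By (15), the inputs and the relative landmark positions have changed by at most $C\eta$, so its noise level is at most $C\eta$.

The second consists of the deformed map, the original poses before $k_0$, and the deformed poses afterwards. Its noise vanishes from time $k_0$ on. Its finitely many earlier noise terms tend to zero with $\eta$, so for small $\eta$ it is a patrol with noise level at most $1$.

A convergent estimator must approach the headings $\theta_t+\beta_t$ of the second explanation. At the visits to $b$, its error in the first explanation is therefore asymptotically at least $\eta\,q_{\Omega_0}(a,b)/2-C\eta$. Choosing $\eta=c\varepsilon$ completes the proof. ∎

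A convergent estimator is thus limited by the narrowest simply connected region containing its eventual patrol, however well the surroundings were mapped before.

## VI. Discussion

### A. Corridors and Halls

Place landmarks at the integer points of $[0,r]\times[0,W]$, where $1\le W\le r$ are integers, with anchors at $0$ and $1$. Let a robot with a range sensor move along grid edges and see all landmarks within distance $3$. Take $\rho=3$, $\mu=n=1$, $M=0$ and
$$\Omega=(-1,r+1)\times(-1,W+1).$$

This domain contains the run. It is surveyed as soon as every grid point has been visited. To see this, let $t(z)$ be a visit to the grid point nearest to $z$, rounding ties upwards. If $|z-z'|\le1$, the two grid points differ by at most $1$ in each coordinate. Both horizons then locate the first grid point and its neighbors, so they are linked.

For the far corner $b=r+iW$,
$$H\asymp r/W+\log(2+r),\qquad P\asymp r^2/W+r\log(2+r).$$
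The upper bounds follow by moving diagonally to the center line, along it, and diagonally to $b$. The lower bounds follow from $\delta\le1+W/2$. For $r\ge2$ and $\varepsilon\le\min\{1,1/H\}$, Theorem 2 gives the following optimal orders.

| Environment | Heading error | Position error |
|---|---|---|
| Corridor, $W=1$ | $\varepsilon r$ | $\varepsilon r^2$ |
| Hall, $W=r$ | $\varepsilon\log r$ | $\varepsilon r\log r$ |

**Corollary 1.** In the hall with $L=(r+1)^2$ landmarks and $r$ sufficiently large, there is a route with the following properties.

1. For every noise sequence of level at most $\varepsilon\le1$, Algorithm 1 has heading error at most $C\varepsilon\log L$ at all times after an initial sweep.
2. For every sufficiently small $\varepsilon$, there is a noise sequence of level at most $\varepsilon$ for which every convergent estimator has $\limsup_k|\hat\theta_k-\theta_k|\ge c\varepsilon L$.

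*Proof:* The robot first visits every grid point. It then moves back and forth along the serpentine that starts at $a$, traverses the rows at heights $0,10,20,\dots$, and joins consecutive rows at alternating ends.

Along the segment from any grid point to the center of the hall, $\delta$ is at least $1$ plus a constant multiple of the distance traveled. Hence $H(a,p_k)\le C\log L$, and Theorem 1 proves the first claim.

Let $\Omega_0$ be the set of points at $\ell^\infty$-distance less than $4$ from the serpentine. It is simply connected, contains the periodic part of the run, and has $\delta\le C$. Every curve in $\Omega_0$ from $a$ to the far end $b$ of the serpentine has length at least $cr^2$. Thus $q_{\Omega_0}(a,b)\ge cL$, and Theorem 3 proves the second claim. ∎

### B. A Closed Loop

The heading law also holds for a circular environment like the one simulated in [1]. Let
$$\Omega=\{r-W<|z|<r+W\},\qquad2\le W\le r/2,\qquad a=r,\quad b=-r,$$
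and suppose that $\Omega$ contains the run and is surveyed. Then $H\asymp r/W+\log r$. Define
$$g(z)=\frac r{2W}\Big(2-\frac{z^3}{r^3}-\frac{r^3}{z^3}\Big).$$
On $\Omega$ we have $|\operatorname{Im}g|\le C$ and $|g'|\le C/W$, while $g(a)=0$ and $g(b)=2r/W$. The function $e^{i\eta g}$ depends only on $z^3$. Its Laurent series therefore has no $z^{-1}$ term, so it has a primitive and (16) applies.

Steps 1 and 4 in the proof of Theorem 2 do not use simple connectivity. Under Assumption 1 and for $\varepsilon H\le1$, we conclude that
$$E_\theta\asymp\varepsilon(r/W+\log r).$$
Closing the loop, any number of times, leaves the heading error at its far side of the same order as in an open corridor.

## VII. Conclusion

For planar SLAM in a surveyed, simply connected region, the optimal worst-case heading and position errors are of order $\varepsilon H$ and $\varepsilon P$ as long as $\varepsilon\le\min\{1,1/H\}$. A coupled MHE scheme attains both without external positioning or persistent excitation. Its arrival cost keeps information about places that are no longer visited, and Corollary 1 shows that insisting on convergence instead can increase the noise gain exponentially. Sharp formulas for general regions with holes, the three-dimensional case, and efficient global solution of (7) remain open.
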